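# OPTIMAL MARGIN CONTROL IN ON-LINE PERCEPTRON LEARNING

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much can be gained by controlling the margin of a simple perceptron whose learning coefficient is fixed at one. We take a noiseless teacher, Gaussian inputs and the thermodynamic limit with $t$ examples per weight. We optimize over all non-negative margin controls, including those that know the teacher. If the stopping time $T$ is known, the least generalization error is asymptotic to $\log T/(4\pi T)$, and the least number of mistakes per weight is asymptotic to $3(T/(2\pi^2))^{1/3}$. If one learning curve must serve all large times, the best asymptotic bound is $1/\sqrt{8\pi t}$, exactly half the Hebbian error. Arbitrary selection of examples by the student's signed total input changes these three laws only by logarithmic factors, which we identify. In any finite dimension $N$, Hebbian learning followed by perceptron learning reaches expected error $O(\log T/T)$ for every isotropic log-concave input distribution. For Gaussian inputs and $N\ge C\log T$, no margin control improves this order.

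**Keyword**

On-line learning, Margin, Simple perceptron, Example selection, Optimal control

**Symbols**

| | |
|---|---|
| $\mathbf B,\ \mathbf J,\ \mathbf x$ | Teacher's weights, student's weights, input |
| $l,\ \kappa,\ \epsilon_g$ | Student's length, margin, generalization error |
| $\theta$ | Angle between $\mathbf B$ and $\mathbf J$ |
| $r,\ s$ | $l\cos\theta$ and $l\sin\theta$ |
| $\tau,\ V$ | $\tan\theta$ and $\tan^2\theta$ |
| $\phi,\ \Phi$ | Standard Gaussian density and distribution function |
| $a$ | $\sqrt{2/\pi}$ |
| $c,\ C$ | Positive constants, which may change between lines |

## 1 Introduction

A perceptron with a margin adds a signed example to its weights whenever the signed total input is below $\kappa$. The choice $\kappa=0$ is perceptron learning, whose error on Gaussian inputs decays as $t^{-1/3}$ [1]. The choice $\kappa=\infty$ is Hebbian learning, whose error decays as $1/\sqrt{2\pi t}$ [2].

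Hara and Okada [3] studied the rules in between. They found the exponent $1/3$ for constant finite margins. They then searched for the best margin of the form $\kappa=\alpha l$ and obtained a small gain over Hebbian learning. They left open the comparison with adaptive learning coefficients, which reach an error of order $1/t$ [4, 5].

The underlying question is whether choosing *when* to update can replace choosing *how much* to update. We answer it in their model. With a known stopping time, margin control comes within one logarithm of $1/t$, and that logarithm is necessary. Without a known stopping time, no control improves the Hebbian exponent, and the best possible gain is a factor of two.

Earlier guarantees for unit updates on spherical inputs need $\tilde O(N/\epsilon^3)$ examples for perceptron learning [6] and $\tilde O(N/\epsilon^2)$ for Hebbian learning [7]. Dasgupta, Kalai and Monteleoni [8] showed that unit updates made only on mistakes need $\Omega(\epsilon^{-2})$ updates, and obtained faster rates by varying the update size. Lemma 2 below sharpens their observation that an update overshoots when the angle is small compared with the inverse length. A warm start followed by perceptron steps with a small tuned coefficient appears in [9].

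It is well known that a growing length acts as a decreasing learning coefficient. The decomposition into aligned growth and transverse noise is used, for example, in [10]. Selection schedules for the AdaTron rule were optimized numerically in [11], without a guarantee of global optimality. A polylogarithmic gap between known and unknown stopping times is proved for step-size schedules in [12]; the gap found here is polynomial. We know of no earlier lower bound that covers all margin controls.

Section 2 defines the model and the controls. Section 3 gives the differential equations, and Section 4 states the results. Section 5 proves the lower bounds, and Section 6 constructs controls that match them. The appendices treat the thermodynamic limit and finite $N$.

## 2 THEORY OF ON-LINE LEARNING

### 2.1 Simple perceptron

The teacher satisfies $|\mathbf B|=\sqrt N$, and the entries of $\mathbf J^0$ are independent standard Gaussians. The inputs are independent with law $\mathcal N(0,I/N)$, and their labels are $y=\operatorname{sgn}(\mathbf B\cdot\mathbf x)$. We put $l=|\mathbf J|/\sqrt N$ and measure time by $t=m/N$, where $m$ counts examples. The generalization error is $\epsilon_g=\theta/\pi$.

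Write $\mathbf J=r\mathbf B+\mathbf J_\perp$, so that $|\mathbf J_\perp|=s\sqrt N$. For a new example,

$$w=|\mathbf B\cdot\mathbf x|,\qquad z=y\,\mathbf J_\perp\cdot\mathbf x/s$$

are independent, $w$ is half-normal with mean $a$, and $z$ is standard Gaussian. We denote their average by $\langle\cdot\rangle$. The normalized signed total input is

$$h=y\,\mathbf J\cdot\mathbf x/l=w\cos\theta+z\sin\theta .$$

### 2.2 Assumptions on the control

The learning equation is

$$\mathbf J^{m+1}=\mathbf J^m+F^m y^m\mathbf x^m,\qquad F^m\in\{0,1\}. \tag{1}$$

A *selection rule* chooses a measurable *gate* $g:\mathbb R\to[0,1]$ before each example arrives, and then sets $F=1$ with probability $g(h)$. The gate may depend on the teacher, on all earlier examples and on independent randomness.

A *margin control* chooses, in the same way, a possibly random $\kappa\in[0,\infty]$ and sets $F=1$ when $lh<\kappa$. Equivalently, its gates are non-increasing and equal to $1$ on $h<0$. Negative margins count as general selection rules.

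## 3 FORMULATION

### 3.1 Differential equations of learning dynamics

Put $P=\langle g\rangle$ and $A=\langle gw\rangle$. A *learning curve* is a solution of

$$r'=A,\qquad (s^2)'=P+2s\langle gz\rangle,\qquad (r,s)(0)=(0,1), \tag{2}$$

for a measurable schedule of gates $g(t,h)$. These are the equations of [3] in other coordinates, with a general gate. Derivatives are understood almost everywhere.

**Proposition 1.** *For any sequence of selection rules, the processes $(r,s)$ are tight as $N\to\infty$, and every limit law is carried by learning curves. Conversely, every learning curve is the limit in probability of a rule whose gates are fixed in advance. Both statements remain true within the class of margin controls.*

The proof is in Appendix A. It also shows that the number of mistakes per weight is asymptotically $\int_0^T\epsilon_g\,dt$.

Along a learning curve, $s>0$ and $0\le r'\le a$. Hence $0<\theta\le\pi/2$ and $r\le at$. Hebbian learning has $r=at$ and $s^2=1+t$.

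Let $\zeta=w\sin\theta-z\cos\theta$. The pair $(h,\zeta)$ has density $2\phi(h)\phi(\zeta)$ on the half-plane $h\cos\theta+\zeta\sin\theta>0$. Integrating over $\zeta$ gives the density $p$ of $h$ and the average of $g\zeta$:

$$p(h)=2\phi(h)\Phi(h\cot\theta)\le a,\qquad \langle g\zeta\rangle=aG\sin\theta,\qquad G:=\mathbb E\,g(\xi\sin\theta).$$

Here $\xi$ is standard Gaussian. With the increasing function $M=\Phi/\phi$, we obtain

$$P=a\sin\theta\;\mathbb E\big[g(\xi\sin\theta)M(\xi\cos\theta)\big],\qquad A=\langle gh\rangle\cos\theta+aG\sin^2\theta . \tag{3}$$

For $r>0$ we also have $\langle gz\rangle=(A-aG)\tau$, so (2) gives

$$l'=\langle gh\rangle+\frac P{2l},\qquad s'=\frac P{2s}+(r'-aG)\tau, \tag{4}$$

$$V'=\frac{P}{r^2}-\frac{2aG}{r}V. \tag{5}$$

Thus updates inject noise at rate $P/r^2$, and $V$ relaxes at a rate of at most $2a/r$.

If $G\ge1/2$ after a time $t_0$ with $r(t_0)>0$, then $V'\le(1/r-aV)/r$. Since $\int^\infty dt/r=\infty$, it follows that

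$$V(t)\le\max\{V(t_0),\,1/(ar(t_0))\}\ \text{ for } t\ge t_0,\qquad V\to0\ \text{ if } r\to\infty. \tag{6}$$

### 3.2 Bounds on the averages

**Lemma 1.**

*(i) A margin control has $G\ge1/2$, $A\le aP$ and $P\ge a^2\theta G$.*

*(ii) Every gate has $A^2\le P$ and $A\le bP+e^{-b^2/2}$ for all $b\ge0$. If $G>0$, then*
$$P\ge\frac{aG\sin\theta}{1+\sqrt{2\log(2/G)}} .$$

*(iii) The margin $\kappa=Ks$, with $K\in\mathbb R$, has $G=\Phi(K)$, $A\le a(1+K_+^2/2)V$, and*
$$\tau'\le\frac{a\Phi(K)}r\Big(\frac{\sigma_K}r-\tau\Big),\qquad
\sigma_K=\begin{cases}M(K)/2,&K>0,\\ a/2,&K=0,\\ 1/(2|K|),&K<0.\end{cases}$$

*Proof.* (i) By linearity we may take $g=\mathbf 1\{h<\gamma\}$ with $\gamma\ge0$. Then $G=\Phi(\gamma/\sin\theta)\ge1/2$. The gate is non-increasing in $w$, so $\langle gw\rangle\le\langle g\rangle\langle w\rangle$. By (3), $P/G$ is non-decreasing in $\gamma$. At $\gamma=0$ it equals $2\theta/\pi=a^2\theta$.

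(ii) The first bound is Cauchy–Schwarz. The second follows from $w\le b+w\mathbf 1\{w>b\}$.

For the third, tilt the law of $\xi$ by $g(\xi\sin\theta)/G$. Jensen's inequality gives $\exp(\lambda\,\mathbb E_g|\xi|)\le2e^{\lambda^2/2}/G$ for every $\lambda>0$. Hence $\mathbb E_g|\xi|\le\sqrt{2\log(2/G)}$. Now insert the Mills bound $M(\xi\cos\theta)\ge M(-|\xi|)\ge1/(1+|\xi|)$ into (3), and use Jensen's inequality again.

(iii) The gate is $\mathbf 1\{h<K\sin\theta\}$. The bound on $A$ follows from (3) and $p\le a$. By (5), the bound on $\tau'$ is equivalent to $P\le2a\sigma_KG\tau$. For $K=0$ this holds because $P=\theta/\pi$. Otherwise use (3), where on $\xi<K$ we have $M(\xi\cos\theta)\le M(K)$ if $K>0$, and $M(\xi\cos\theta)\le1/(|K|\cos\theta)$ if $K<0$. ∎

## 4 Results

Theorems 1 and 2 concern learning curves, so $N\to\infty$ is taken before $T\to\infty$. In parts (a) and (c), the control may depend on $T$. Part (b) concerns a single realized curve.

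**Theorem 1 (margin control).** *Over the learning curves of all margin controls:*

*(a)* $\displaystyle\ \inf\epsilon_g(T)\sim\frac{\log T}{4\pi T}$.

*(b)* $\displaystyle\ \min\ \limsup_{t\to\infty}\sqrt t\,\epsilon_g(t)=\frac1{\sqrt{8\pi}}$.

*(c)* $\displaystyle\ \inf\int_0^T\epsilon_g\,dt\sim3\Big(\frac T{2\pi^2}\Big)^{1/3}$.

**Theorem 2 (arbitrary selection).** *Over the learning curves of all selection rules:*

*(a)* $\displaystyle\ \inf\epsilon_g(T)\sim\frac{\log T}{8T\sqrt{\pi\log\log T}}$.

*(b)* $\displaystyle\ \min\ \limsup_{t\to\infty}\,(t^2\log t)^{1/4}\epsilon_g(t)=(32\pi^3)^{-1/4}$.

*(c)* $\displaystyle\ \inf\int_0^T\epsilon_g\,dt$ *is of exact order* $T^{1/3}(\log T)^{-1/6}$.

By Proposition 1, the lower bounds hold even for controls that know the teacher, while the upper bounds need no such knowledge.

The next theorem does not use the thermodynamic limit.

**Theorem 3 (finite dimension).** *There are absolute constants $c_0,c,C,T_0>0$ such that the following hold after $NT$ examples, for $T\ge T_0$.*

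*(a) Let $N\ge2$, and let $\sqrt N\mathbf x$ have any isotropic log-concave distribution. Use $\kappa=\infty$ for the first $\lceil c_0NT/\log T\rceil$ examples and $\kappa=0$ afterwards. Then $\mathbb E\,\epsilon_g\le C\log T/T$.*

*(b) For Gaussian inputs and $N\ge C\log T$, every margin control has $\epsilon_g\ge c\log T/T$ with probability at least $1/2$.*

The proof is in Appendix B.

For comparison, consider the control $\kappa=\alpha l$ of [3], with $\alpha>0$. Here $r'$ is bounded below, so $V\to0$ by (6). Then $G\to1$, $P\to2\Phi(\alpha)-1$ and $A\to a(1-e^{-\alpha^2/2})$. Equation (5) gives $tV\to\lim P/(A(2a-A))$. The ratio to the Hebbian error therefore tends to

$$\Big(\frac{2\Phi(\alpha)-1}{1-e^{-\alpha^2}}\Big)^{1/2}.$$

This is $1.039$, $0.984$ and $0.986$ for $\alpha=1$, $1.5$ and $2$, which explains the observations in [3]. By Theorem 1(b), the optimal ratio is $1/2$.

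## 5 Asymptotic property

This section proves the lower bounds in Theorems 1 and 2. The mechanism is that a small error requires a long weight vector. Lengthening the vector injects noise, and a long vector removes noise slowly.

### 5.1 Error floor and the cost of growth

**Lemma 2.** *Let $\rho>0$, $r(T)\le\rho$ and $t\le T$.*

*(i) A margin control has $\theta(t)\ge\theta_\rho$, where $\tan^2\theta_\rho/\theta_\rho=a/(2\rho)$. As $\rho\to\infty$, $\theta_\rho\sim a/(2\rho)$.*

*(ii) For $K\ge2$, define $\tau_0>0$ by $\tau_0\sqrt{1+\tau_0^2}=1/(2K\rho)$. Every selection rule has*
$$\tau(t)\ge\tau_0\exp\Big(-\frac{2aT}\rho e^{-(K-1)^2/2}\Big).$$

*Proof.* (i) Lemma 1(i) and (5) give $V'\ge aG(a\theta-2\rho V)/r^2$. This is non-negative when $\theta\le\theta_\rho$, and $\theta(0)=\pi/2$.

(ii) Suppose that $\tau\le\tau_0$ and $V'<0$, and put $u=\rho/r\ge1$. Lemma 1(ii) gives
$$1+\sqrt{2\log(2/G)}>\frac{\cos\theta}{2r\tau}\ge Ku .$$
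Therefore
$$(\log\tau)'\ge-\frac{aG}r\ge-\frac{2a}\rho\,u\,e^{-(Ku-1)^2/2}\ge-\frac{2a}\rho e^{-(K-1)^2/2}.$$
The last step holds because $ue^{-(Ku-1)^2/2}$ decreases on $u\ge1$. Integrate from the last time at which $\tau=\tau_0$. ∎

Taking $K=1+\sqrt{2\log T}$ shows that every selection rule satisfies

$$\theta(t)\ge\frac{c}{\max\{1,r(T)\}\sqrt{\log T}}\qquad(t\le T,\ T\ge2). \tag{7}$$

**Lemma 3.** *Let $T\ge2$, $0<\delta<1$ and $\rho=r(T)\ge2/\delta$. Every selection rule has*
$$V(T)\ge\frac{\delta}{2\rho\sqrt{2\log T}}\exp\Big(-\frac{2aT}{(1-\delta)\rho}\Big).$$

*Proof.* Choose $t_1$ with $r(t_1)=(1-\delta)\rho$. Lemma 1(ii) with $b=\sqrt{2\log T}$ gives $\delta\rho\le b\int_{t_1}^TP\,dt+1$. Hence $\int_{t_1}^TP\,dt\ge\delta\rho/(2b)$. On $[t_1,T]$ we have $V'\ge P/\rho^2-2aV/((1-\delta)\rho)$. Integrating this proves the claim. ∎

### 5.2 Known stopping time

Fix a small $\delta>0$ and put $\bar\rho=2aT/((1-\delta)^2\log T)$.

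If $r(T)\ge\bar\rho$, then Lemma 3 and $r(T)\le aT$ give $V(T)\ge c\delta\,T^{-2+\delta}/\sqrt{\log T}$. This is much larger than $(\log T/T)^2$.

If $r(T)<\bar\rho$, Lemma 2(i) gives, for margin controls,
$$\theta(T)\ge(1-o(1))(1-\delta)^2\frac{\log T}{4T}.$$
For general rules use Lemma 2(ii) with $K=1+(1+\delta)\sqrt{2\log\log T}$. Its exponential factor tends to $1$, so $\theta(T)\ge(1-o(1))/(2K\bar\rho)$.

Dividing by $\pi$ and letting $\delta\to0$ proves both lower bounds (a).

### 5.3 Unknown stopping time

Equation (5) implies

$$(rV)'\ge\frac Pr-2aV. \tag{8}$$

Suppose that $V(t)\le\Lambda/t$ for all $t\ge t_0$. Then $rV\le a\Lambda$. By (7), $r(t)\ge c\sqrt{t/\log t}$ for large $t$.

For a margin control we have $P\ge r'/a$. Integrating (8) gives
$$\frac1a\log r(T)\le2a\Lambda\log T+O(1).$$
Since $\log r(T)\ge(1/2-o(1))\log T$, we obtain $\Lambda\ge1/(4a^2)=\pi/8$. As $\epsilon_g\sim\sqrt V/\pi$, this is the lower bound in Theorem 1(b).

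For a general rule, suppose that $V(t)\le\Lambda/(t\sqrt{\log t})$ for $t\ge t_0\ge3$. The same lower bound on $r$ holds. Put $b(t)=(1+\delta)\sqrt{\log t}$. Then (8) and Lemma 1(ii) give
$$b\,(rV)'\ge\frac{r'}r-\frac{e^{-b^2/2}}r-\frac{2a(1+\delta)\Lambda}t .$$
The middle term is integrable at infinity. Since $b$ increases, the integral of the left side is at most $b(T)r(T)V(T)=O(1)$. Thus $1/2\le2a(1+\delta)\Lambda$ for every $\delta>0$, and $\Lambda\ge1/(4a)$. This is the lower bound in Theorem 2(b).

### 5.4 Number of mistakes

Put $I=\int_0^T\theta\,dt$ and $c_*=\sqrt2\,a^{-3/2}$. We may assume that $I\le10\,T^{1/3}$.

**Margin controls.** Fix a small $\delta>0$. Let $t_1$ be the first time at which $\theta$ falls to a small constant $\theta_*(\delta)$. Then $t_1=O(T^{1/3})$. By Lemma 2(i) and (6), we can choose $\theta_*$ so that for all $t\ge t_1$,
$$\theta\ge(1-\delta)\tau,\qquad \tau\ge(1-\delta)\frac a{2r},\qquad \frac{\delta^2}{2a^2}\ge\frac{c_*}{\sqrt r}.$$

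Choose $t_2\in[(1-\delta)T,T]$ with $\theta(t_2)\le I/(\delta T)$, and put $\rho=r(t_2)$. Since $\rho\le aT$, we have $s(t_2)=O(\rho T^{-2/3})=o(\sqrt\rho)$.

By (4),
$$\tau+\frac{s'}a=\frac{r's}{ar}+\frac P{2as}+(1-G)\tau .$$
We claim that on $[t_1,t_2]$

$$(1+\delta)\tau+\frac{s'}a\ge\frac{c_*r'}{\sqrt r}+(1-2\delta)\frac a{2r}. \tag{9}$$

If $s\ge1/\delta$, use $P\ge r'/a$ together with
$$\frac s{ar}+\frac1{2a^2s}\ge\frac{c_*}{\sqrt r},\qquad \delta\tau\ge\frac1r\ge\frac a{2r}.$$

If $s<1/\delta$, use $P\ge\delta r'/a+(1-\delta)a^2\theta G$. The first part contributes at least $\delta^2r'/(2a^2)\ge c_*r'/\sqrt r$ to $P/(2as)$. The second contributes at least $(1-\delta)^2Ga/(2r)$. Adding $(1-G)\tau\ge(1-G)(1-\delta)a/(2r)$ proves (9).

We integrate (9), using $r\le\rho$ and $\sqrt{r(t_1)}=O(T^{1/6})$:
$$I\ge(1-O(\delta))\Big(2c_*\sqrt\rho+\frac{aT}{2\rho}\Big)-O(T^{1/6}).$$
The arithmetic–geometric mean inequality gives

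$$2c_*\sqrt\rho+\frac{aT}{2\rho}\ge3\Big(\frac{\pi T}2\Big)^{1/3}, \tag{10}$$

with equality at $\rho=(aT/(2c_*))^{2/3}$. This proves the lower bound in Theorem 1(c).

**General rules.** Choose $t_2\in[T/2,T]$ with $\theta(t_2)\le2I/T$, and put $\rho=r(t_2)$. Again $s(t_2)=o(\sqrt\rho)$. By (7), $\rho\to\infty$ and $I\ge cT/(\rho\sqrt{\log T})$.

Let $t_1$ be the last time before $t_2$ at which $\tau=1$. On $[t_1,t_2]$ we have $\tau\le2\theta$. Also, (4) and $P\ge(r')^2$ give
$$\tau+\frac{s'}{2a}\ge\frac s{2r}+\frac{(r')^2}{4as}\ge\frac{r'}{\sqrt{2ar}}.$$
We integrate, using $s(t_1)=r(t_1)$ and $u/(2a)-\sqrt{2u/a}\ge-1$ for $u\ge0$. This yields $I\ge c\sqrt\rho$. The two bounds together give $I^3\ge cT/\sqrt{\log T}$, the lower bound in Theorem 2(c).

## 6 Adaptive margin control

We now construct matching controls. Some are written in terms of $s(t)$. This needs no access to the teacher, because $s(t)$ is the deterministic solution of (2) and can be computed beforehand.

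### 6.1 Removing noise at almost constant length

**Lemma 4.** *Fix $K_0>0$. Suppose that $r(t_1)=\rho\to\infty$ and $\tau(t_1)=O(\rho^{-1/2})$. For a further time of at most $\rho^{7/4}$, use $\kappa=Ks$ with $K\le K_0$ piecewise constant. Then, during a stage of constant $K$ that starts at $t_2$,*
$$\tau(t)\le\frac{\sigma_K}\rho+\tau(t_2)\exp\Big(-(1-o(1))\,a\Phi(K)\frac{t-t_2}\rho\Big),$$
*where $o(1)$ is uniform in $K$.*

*Proof.* By (3), $P\le aM(K_0)G\tau$. Hence $\tau'\le0$ when $\tau\ge M(K_0)/(2\rho)$, and $\tau$ remains $O(\rho^{-1/2})$. Lemma 1(iii) then gives $r'=O(1/\rho)$, so $\rho\le r\le\rho+O(\rho^{3/4})$. Now integrate the inequality for $\tau'$ in Lemma 1(iii). ∎

### 6.2 Known stopping time

Fix a small $\delta>0$ and put $\rho=(1-2\delta)\,2aT/\log T$. We use three stages.

1. Use Hebbian learning until $r=\rho$. This takes time $o(T)$ and leaves $\tau=O(\rho^{-1/2})$.
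2. Use $\kappa=Ks$ with $\Phi(K)=1-\delta$ until time $(1-\delta)T$. Since $(1-\delta)^2>1-2\delta$, the exponential in Lemma 4 is at most $T^{-1/2}$ for large $T$. This leaves $\tau=O(1/\rho)$.
3. Use $\kappa=K's$ for the remaining time $\delta T$. Take $K'=0$ for Theorem 1, and $K'=-\sqrt{2(1-\delta)\log\log T}$ for Theorem 2.

In both cases $\Phi(K')\delta T/\rho\ge(\log T)^{\delta/2}$ for large $T$. Lemma 4 therefore gives $\tau(T)\le(1+o(1))\sigma_{K'}/\rho$. Letting $\delta\to0$ proves both upper bounds (a).

### 6.3 Unknown stopping time

Use Hebbian learning up to a large fixed time. Afterwards put
$$\kappa(t)=(\log t)^3,\qquad \nu(t)=\frac{(\log t)^2}{\sqrt t},\qquad g=\max\big\{\mathbf 1\{h<\kappa/l\},\,g_0(h)\big\}.$$

For Theorem 1, take $g_0\equiv\nu$ and put $\beta=a$. This is a margin control: the margin is infinite with probability $\nu$ and equals $\kappa(t)$ otherwise.

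For Theorem 2, take $g_0=\mathbf 1\{h>\beta\}$ with $e^{-\beta^2/2}=\nu$, so that $\beta\sim\sqrt{\log t}$. This rule lengthens the weight vector with rare, very easy examples.

In both cases the formula for $p$ and (3) give
$$\langle g_0\rangle\le a\nu/\beta,\qquad\langle g_0h_+\rangle\le a\nu,\qquad\langle g_0w\rangle\ge a\nu\cos\theta\;\Phi(\beta\cot\theta).$$

We have $G\ge\Phi(\kappa/s)\ge1/2$, so (6) keeps $V\le1$. Thus $r'\ge c\nu$ and $r\ge c\sqrt t\,(\log t)^2$. Then (6) gives $V\to0$, and so $r'\ge(1-o(1))a\nu$. On the other hand, (4) gives $l'\le a\nu+(\kappa+1)/l=(1+o(1))a\nu$. Consequently $r\sim2at\nu$.

Next, $P\le a\nu/\beta+\tau+a\kappa/l$. For any small $\delta>0$ we have $\tau\le\delta rV+1/(\delta r)$. Both $\kappa/l$ and $1/r$ are $o(\nu/\beta)$. Put $W=\beta tV$. Since $(\log(\beta t))'=O(1/t)=o(1/r)$, equation (5) becomes
$$W'\le\frac1r\Big[\frac12+o(1)-\big(2aG-\delta-o(1)\big)W\Big].$$

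Using $G\ge1/2$, we first see that $W$ is bounded. Hence $s=r\sqrt V=O((\log t)^2)=o(\kappa)$, and so $G\to1$. Since $\int^\infty dt/r=\infty$ and $\delta$ is arbitrary, $\limsup W\le1/(4a)$. This matches both bounds of Section 5.3 and proves both parts (b).

### 6.4 Number of mistakes

For Theorem 1(c), take $\rho=(aT/(2c_*))^{2/3}$ and fix a large $K$. Below, $o(1)$ denotes a term that vanishes as $T\to\infty$ and then $K\to\infty$.

In the first stage, use $\kappa=\infty$ with probability $2/3$ and $\kappa=Ks$ otherwise. Then $r'\ge2a/3$, so $V\to0$ by (6). It follows that $r'\to2a/3$ and $P\to2/3$, while $G\ge\Phi(K)$. Equation (5) gives
$$\limsup_{t\to\infty}tV\le\frac3{2a^2(3\Phi(K)-1)}.$$
Stop this stage when $r=\rho$, at a time $t_1\sim3\rho/(2a)$. Its contribution to $I$ is at most $(\frac32+o(1))c_*\sqrt\rho$, and $\tau(t_1)\le(1+o(1))/\sqrt{2a\rho}$.

In the second stage, use $\kappa=Ks$ for a time $\rho(\log\rho)^2$. By Lemma 4, this contributes at most $(\frac12+o(1))c_*\sqrt\rho$ and leaves $\tau=O(1/\rho)$.

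In the third stage, use $\kappa=0$. This contributes at most $aT/(2\rho)+O(1)$. The total matches (10), which proves Theorem 1(c).

For Theorem 2(c), take $\rho=T^{2/3}(\log T)^{-1/3}$. Use Hebbian learning until $r=\rho$, and then $\kappa=s$ for a time $\rho(\log\rho)^2$. These stages contribute $O(\sqrt\rho)$. Finish with $\kappa=K's$, where $K'=-\sqrt{(\log T)/3}$. By Lemma 4, the last stage contributes at most $T/(2|K'|\rho)+O(1/\Phi(K'))$. Since $1/\Phi(K')=T^{1/6+o(1)}$, the total is $O(T^{1/3}(\log T)^{-1/6})$.

This completes the proofs of Theorems 1 and 2.

## 7 CONCLUSIONS

For a noiseless teacher and Gaussian inputs, we have found the asymptotically optimal margin control under three criteria. With a known stopping time, the margin raises the exponent of the final error from the Hebbian $1/2$ to $1$, up to an unavoidable logarithm. It also reduces the mistakes per weight to order $T^{1/3}$. Without a known stopping time, it can halve the Hebbian error and no more. An adaptive learning coefficient, which reaches order $1/t$ at all times, is therefore polynomially better in this last case.

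The constants are asymptotic, and lower-order terms can dominate at moderate $T$. The lower bounds assume that the current example affects the decision to update only through $h$. Noisy teachers are not treated here.

## References

1. Biehl M. and Riegler P. (1994). Europhys. Lett. **28**, 525.
2. Vallet F. (1989). Europhys. Lett. **8**, 747.
3. Hara K. and Okada M. (2003). On-line learning through simple perceptron learning with a margin. arXiv:cond-mat/0306150.
4. Kinouchi O. and Caticha N. (1992). J. Phys. A **25**, 6243.
5. Barkai N., Seung H. S. and Sompolinsky H. (1995). On-line learning of dichotomies. NIPS **7**, 303.
6. Baum E. B. (1990). Neural Computation **2**, 248.
7. Servedio R. A. (1999). On PAC learning using Winnow, Perceptron, and a Perceptron-like algorithm. COLT.
8. Dasgupta S., Kalai A. T. and Monteleoni C. (2009). J. Mach. Learn. Res. **10**, 281.
9. Ji Z., Ahn K., Awasthi P., Kale S. and Karp S. (2022). Agnostic learnability of halfspaces via logistic loss. arXiv:2201.13419.
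10. Kühn M., Thelge Y. and Rosenow B. (2026). A boundary-layer mechanism for one-third scaling in online softmax classification. arXiv:2605.22341.
11. Cui H., Mignacco F. and Mori F. (2026). Towards optimal selection schedules for online active learning. arXiv:2610.23477.
12. Kornowski G. and Shamir O. (2026). Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870.
13. Lovász L. and Vempala S. (2007). Random Structures & Algorithms **30**, 307.
14. Klivans A. R., Long P. M. and Tang A. K. (2009). Baum's algorithm learns intersections of halfspaces with respect to log-concave distributions. RANDOM.

## Appendix A. Derivation of the differential equations

We prove Proposition 1 on a fixed interval $[0,T]$; a diagonal argument then covers all times. Put $U=s^2$. Equation (1) gives exactly

$$N(r^{m+1}-r^m)=Fw,\qquad N(U^{m+1}-U^m)=\Delta:=F\,(2sz+|\mathbf x_\perp|^2). \tag{11}$$

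Here $N|\mathbf x_\perp|^2=z^2+\chi^2_{N-2}$, and the last variable is independent of $(w,z,F)$. The conditional means in (11) equal the right sides of (2), up to $O(1/N)$. The conditional second moments are $O(1+U)$, uniformly in the gate. Also, $(r^0,U^0)\to(0,1)$ in probability.

Since $|\langle gz\rangle|\le\sqrt P$, the drifts in (2) satisfy $0\le r'\le a$ and $-U\le U'\le2+U$. These inequalities confine paths on $[0,T]$ to a compact subset of $\{U>0\}$. Stop the discrete process when it leaves a slightly larger compact set. By Doob's inequality its martingale part tends uniformly to zero in probability, and its drift is bounded. This gives tightness. The same drift inequalities show that the probability of stopping tends to zero.

On the compact set, the drift is $\int g(h)\,k(r,U,h)\,dh$ for a vector-valued kernel $k$. The explicit densities of Section 3.1 show that $(r,U)\mapsto k(r,U,\cdot)$ is Lipschitz into $L^1(\mathbb R)$.

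The random gates $g^{\lfloor Nt\rfloor}(h)$ lie in the set of $[0,1]$-valued elements of $L^\infty([0,T]\times\mathbb R)$. This set is compact and metrizable in the weak-* topology, and the margin schedules form a closed convex subset. The integrated drift is jointly continuous under uniform convergence of paths and weak-* convergence of gates. Every joint limit therefore solves (2).

For a given schedule, the solution is unique by the Lipschitz property. Using at step $m$ the average of the schedule over $[m/N,(m+1)/N]$ gives gates that converge weak-* to it. This proves the converse.

Finally, the number of mistakes divided by $N$ differs from $N^{-1}\sum_m\epsilon_g^m$ by a martingale with variance at most $T/N$. ∎

## Appendix B. Proof of Theorem 3

Put $n=NT$. All constants below are absolute, and $T_0$ is taken large.

### B.1 Upper bound

Marginals of an isotropic log-concave law are isotropic and log-concave. In dimension at most three, such a density is at least $c$ on the ball of radius $c$ about the origin, and at most $Ce^{-c|X|}$ at every point $X$ [13, 14].

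Let $\mathcal D$ be the event of a mistake, which is a double wedge of angle $\theta$. Integration in polar coordinates gives

$$\Pr(\mathcal D)\le C\theta,\qquad \mathbb E[w\mathbf 1_{\mathcal D}]\ge c\theta^2,\qquad \mathbb E[|\mathbf x|^2\mathbf 1_{\mathcal D}]\le C\theta . \tag{12}$$

For the last bound, treat each coordinate through its marginal with the plane of $\mathbf B$ and $\mathbf J$, and sum. The same density bounds give $\mathbb Ew\ge c$ and $\mathbb E|\mathbf x|^4\le C$.

Let $t_1=\lceil c_0NT/\log T\rceil/N$. At the end of the Hebbian stage, $\mathbb Er\ge ct_1$. Isotropy gives $|\mathbb E\mathbf J|\le t_1\sqrt N$ and $\mathbb E|\mathbf J-\mathbb E\mathbf J|^2\le N(1+t_1)$. By Chebyshev's inequality, $r\ge ct_1$ and $l\le2t_1$ except with probability $O(1/t_1)$. We condition on such a state.

In the perceptron stage, $r$ does not decrease, and $Nl^2$ increases by at most $|\mathbf x|^2$ per example. Except with probability $O(1/n)$, the sum of these squares is at most $2n$. In that case $l^2\le4t_1^2+2T\le9t_1^2$ throughout.

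Until $l$ exceeds $3t_1$, the angle $\theta$ is comparable to $s/t_1$. On $\mathcal D$ we have $y\mathbf J_\perp\cdot\mathbf x\le-rw$. Thus (12) gives
$$N\,\mathbb E[U^{m+1}-U^m\mid\text{past}]\le-cr\theta^2+C\theta\le\frac{C-cU^m}{t_1},$$
with constants independent of $c_0$.

Let $\tilde U$ equal $U$ until $l$ exceeds $3t_1$, and zero from then on. Iteration gives
$$\mathbb E\tilde U^n\le4t_1^2e^{-c(T-t_1)/t_1}+C .$$
This is bounded if $c_0$ is small enough. Adding the exceptional probabilities, we obtain $\mathbb E\epsilon_g\le C/t_1$. ∎

### B.2 Lower bound

We condition on the past and on the chosen margin, and put $\gamma=\kappa/l$. For all $\theta\in(0,\pi)$ we have $P\ge\theta/\pi$. Direct integration over $z$ gives $\langle Fz\rangle=-p(\gamma)\sin\theta$. Hence, for $N\ge4$, the increment in (11) satisfies

$$\mathbb E\Delta\ge P/2-2as\sin\theta=P/2-2aU/l. \tag{13}$$

We also have

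$$\Pr(F=1\mid z)\le CP(1+|z|). \tag{14}$$

This is immediate if $\theta\ge\pi/4$. Otherwise the left side is an $a\tau$-Lipschitz function of $z$ with mean $P$, and $\tau\le4P$.

**Step 1: the transverse length stays bounded below.** Put $s_0=1/(8\pi a)$. If $s\le s_0$, then (13) gives $\mathbb E\Delta\ge P/4$, and $\Delta\ge-|z|$. Taylor's formula and (14) give
$$\mathbb Ee^{-\lambda\Delta}\le1-\lambda P/4+C\lambda^2P\le1$$
for a small absolute $\lambda\in(0,1]$. If $s>s_0$, then
$$\mathbb Ee^{-\lambda NU^{m+1}}\le2e^{-\lambda NU+2\lambda^2U}\le2e^{-\lambda Ns_0^2/2}.$$
Since $NU^0$ has law $\chi^2_{N-1}$, induction and Markov's inequality give
$$\Pr(s^n\le s_0/2)\le(2n+1)e^{-\lambda Ns_0^2/4}.$$
This is small when $N\ge C\log T$.

**Step 2: growth creates noise.** Put $\rho=8aT/\log T$. Let $m_1$ be the first step at which $r\ge\rho$. Let $m_2$ be the first step from $m_1$ on at which $U\ge\sqrt T$ or $r\ge3\rho$. Both are capped at $n$. By the Gaussian tail bound, $r^{m_1}\le2\rho$ except with probability $o(1)$.

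Between $m_1$ and $m_2$, consider $Z=U-r/(2a)$. By (13) and $A\le aP$, its total drift is at least $-2aT^{3/2}/\rho=-\frac14\sqrt T\log T$. Its martingale part has variance $O(T^{3/2})$.

If $r^{m_1}\le2\rho$, $r^{m_2}\ge3\rho$ and $U^{m_2}<\sqrt T$, then $Z$ has fallen by at least $\rho/(2a)-\sqrt T$. By Chebyshev's inequality this has probability $O((\log T)^2/\sqrt T)$. So, except with probability $o(1)$, the event $r^n\ge3\rho$ implies $U^{m_2}\ge\sqrt T$.

**Step 3: the noise persists.** Put $f(U)=1/(1+U)$ and $U^+=U+\Delta/N$. Then
$$f(U^+)-f(U)=f(U)^2\Big(-\frac\Delta N+\frac{\Delta^2}{N^2}f(U^+)\Big).$$
Since $U^+\ge(s+Fz/N)^2$, we have $f(U^+)\le2(1+z^2)f(U)$. Thus (14) gives $\mathbb E[\Delta^2f(U^+)]\le CP$. For large $N$ and $r\ge\rho$, inequality (13) now yields
$$\mathbb Ef(U^+)\le\Big(1+\frac{2a}{N\rho}\Big)f(U).$$
Because $r$ never decreases, on the event $\{r^{m_2}\ge\rho,\ U^{m_2}\ge\sqrt T\}$ we obtain
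$$\mathbb E[f(U^n)\mid\text{past at }m_2]\le T^{-1/2}e^{2aT/\rho}=T^{-1/4}.$$
On this event, $U^n\ge T^{1/8}$ except with probability $O(T^{-1/8})$.

Finally, $r^n\le r^0+N^{-1}\sum_mw^m\le T$ except with probability $o(1)$, since $a<1$. For large $T_0$ and $C$, one of the following therefore holds with probability at least $1/2$:

- $r^n<3\rho$ and $s^n\ge s_0/2$;
- $r^n\le T$ and $s^n\ge T^{1/16}$.

In either case $\theta\ge c\log T/T$. ∎
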